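# Non-Gaussian Component Analysis in Arbitrary Dimension: Optimal Rates with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-Gaussian Component Analysis (NGCA) turns smooth functions of the data into vectors close to an unknown non-Gaussian subspace. Blanchard, Kawanabe, Sugiyama, Spokoiny and Müller bounded the error of these vectors by a quantity of order $\sqrt{d\log n/n}$, for sub-Gaussian data whose covariance has a bounded inverse. We replace $d\log n$ by an explicit effective dimension $d_n\le d$, which can stay bounded when $d$ is far larger than $n$. The new bound requires only second moments. The covariance is unknown and may be arbitrarily ill-conditioned, and the procedure does not need to know $d_n$. For identifiable signals, the whole subspace is recovered with squared error of order $d_n/n$. For regular signals, we prove a matching local minimax lower bound at every covariance and every position of the subspace. The price of not knowing the covariance turns out to depend on the sum of its *squared* small eigenvalues. For eigenvalues $j^{-a}$, it is free of the dimension exactly when $a>1/2$.

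## 1 Introduction

### 1.1 Setting and earlier results

Consider a random vector $X\in\mathbb R^d$ made of an $m$-dimensional non-Gaussian signal and independent Gaussian noise. NGCA seeks the space $\mathcal I$ of linear functionals that carry the signal. With $\Sigma=\mathbb E[XX^\top]$, Blanchard et al. [2006] observed that
$$\gamma(h)=\Sigma^{-1}\mathbb E[Xh(X)]-\mathbb E[\nabla h(X)]\in\mathcal I \tag{1}$$
for every sufficiently regular function $h$.

Their main result (Theorem 3.2 of the preprint) controls the empirical version of (1) uniformly over $L$ functions. The bound is a multiple of $\sqrt{d\log n/n}$, caused by the estimation of $\Sigma$, plus terms involving $\log L$. It assumes that $\mathbb E\exp(\lambda_0\|X\|^2)$ and $\|\Sigma^{-1}\|$ are bounded and that $n$ is large enough. The authors point out that the tail condition is restrictive and that the cost of estimating $\Sigma$ is not accurately known.

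Later work has taken two main directions. Diederichs et al. [2010, 2013] avoid inverting the empirical covariance and obtain root-$n$ bounds, but the error still carries the factor $\|\Sigma^{-1}\|$. Sasaki et al. [2016] and Shiino et al. [2016] learn the test functions from the data. In the other direction, Vempala and Xiao [2011], Tan and Vershynin [2018] and Goyal and Shetty [2019] give algorithms for whitened data with sample size polynomial in $d$.

We know of no guarantee for general NGCA with unknown covariance that remains informative when $d\gg n$. That regime presents a real obstacle: when $d/n\to\infty$, even a standard Gaussian sample has projections imitating any prescribed distribution [Bickel et al., 2018]. Recovery must therefore depend on the spectrum of $\Sigma$ and on the position of $\mathcal I$ relative to it. This paper determines that dependence.

### 1.2 Outline of the method

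Equation (1) says that $\gamma(h)$ is the coefficient in the linear regression of $h(X)-X^\top\mathbb E\nabla h(X)$ on $X$. We carry out this regression on principal components computed from an independent part of the sample, and let the data choose their number.

The main point is that these components need not be accurate. The empirical covariance may be far from $\Sigma$ in operator norm, and its leading eigenvectors still yield projections that retain the signal. We bound the loss from this step. We then show that no method can improve on the resulting total error.

Section 2 defines the effective dimension and states the key result on principal components. Section 3 describes the procedure and gives the upper and lower bounds. Section 4 works out examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Theoretical framework

### 2.1 Motivation

The synthetic data of Blanchard et al. [2006] have two signal coordinates and eight Gaussian coordinates, all of unit variance. Append $n^4$ further Gaussian coordinates of variance $n^{-2}$, and apply an unknown rotation. The added coordinates hold almost all of the total variance. The empirical covariance of $n$ points is singular, and its operator norm is of order $n$ although $\|\Sigma\|=1$.

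Whitening is impossible here. Nevertheless, the effective dimension defined below is at most $12$, and the signal can be extracted at the parametric rate.

### 2.2 Relation to high-dimensional PCA

Our proofs use several known ideas.

- Many weak coordinates contribute nearly a multiple of the identity to the Gram matrix. This fact is central in Yata and Aoshima [2012] and Bartlett et al. [2020]. It also leads to Hilbert–Schmidt conditions for spectral clustering in Abbe et al. [2022].
- Regression on principal components is analysed, for observed responses, by Hall and Horowitz [2007] and Hucker and Wahl [2023].
- Our perturbation step is a residual argument in the manner of Davis and Kahan [1970], and our selection rule is that of Lepski [1990].
- Information inequalities on the orthogonal group were used for lower bounds in PCA by Wahl [2022].

A difference from the usual theory of PCA is that our error is measured in the geometry of the unknown $\Sigma$ itself.

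### 2.3 Main model

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_V$ for the orthogonal projector on $V$. We assume that $\Sigma$ is finite and invertible, with no bound on its eigenvalues, and that
$$Y:=\Sigma^{-1/2}X=US+(I-UU^\top)Z. \tag{2}$$
Here $U$ is a $d\times m$ matrix with orthonormal columns, $\mathbb E[SS^\top]=I_m$, and $Z\sim\mathcal N(0,I_d)$ is independent of $S$. The target is $\mathcal I=\Sigma^{-1/2}\mathcal J$, where $\mathcal J$ is the range of $U$.

This covers every density $g(Tx)\phi_\Gamma(x)$ of Blanchard et al. [2006] with finite second moments. Indeed, under such a density $X$ is a linear function of $TX$ plus an independent centered Gaussian vector in $\ker T$, and whitening makes the two parts orthogonal.

Errors are measured in the whitened space:
$$\|v\|_\Sigma=\|\Sigma^{1/2}v\|,\qquad \mathrm{dist}_\Sigma(v,\mathcal I)=\mathrm{dist}(\Sigma^{1/2}v,\mathcal J),\qquad \mathcal E(\widehat{\mathcal I},\mathcal I)=\frac1{2m}\big\|\Pi_{\Sigma^{1/2}\widehat{\mathcal I}}-\Pi_{\mathcal J}\big\|_F^2 .$$
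Estimators $\widehat{\mathcal I}$ have dimension $m$. Thus $1-\mathcal E$ is the mean squared (uncentered) canonical correlation between the signal and the extracted components of a new observation.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with eigenvectors $e_j$, and set $\lambda_j=0$ for $j>d$. Put
$$w_j=\|\Pi_{\mathcal J}e_j\|^2,\qquad F(t)=\sum_{j:\lambda_j\le t}w_j,\qquad \tau_k^2=\frac1n\sum_{j>k}\lambda_j^2 .$$
The weights $w_j$ lie in $[0,1]$ and sum to $m$. They describe how the signal is spread over the spectrum. The *effective dimension* is
$$d_n=\min_{0\le k\le d}D_k,\qquad D_k=k+nF(2\lambda_{k+1})+n\sum_{j:\lambda_j>2\lambda_{k+1}}w_j\min\Big(1,\frac{\tau_k^2}{\lambda_j^2}\Big). \tag{3}$$
The three terms account for fitting $k$ components, discarding the others, and not knowing the eigenvectors. Since $D_d=d$ and $D_k\ge k+\sum_{j>k}w_j\ge m$, we always have $m\le d_n\le d$.

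The tails of the signal enter only through
$$\pi_n(\varepsilon)=\mathbb P\Big[\Big\|\frac1n\sum_{i=1}^nS_iS_i^\top-I_m\Big\|>\varepsilon\Big].$$
This quantity does not involve $d$ or $\Sigma$. It tends to zero by the law of large numbers, and it is at most $\mathbb E\|S\|^4/(\varepsilon^2n)$.

### 2.4 Key result

Let $V_k$ be the span of the $k$ leading eigenvectors of $n^{-1}\sum_{i\le n}X_iX_i^\top$.

**Proposition 2.1** *There are absolute constants $c,C>0$ such that the following holds. If $x\ge1$ and $D_k+x\le cn$, then with probability at least $1-Ce^{-x}-\pi_n(1/10)$, every unit vector $u\in\mathcal J$ satisfies*
$$\mathrm{dist}(u,\Sigma^{1/2}V_k)^2\le C\,\frac{D_k+x}{n}.$$

No gap between $\lambda_k$ and $\lambda_{k+1}$ is required, and neither $\operatorname{tr}\Sigma$ nor $\|\Sigma\|$ appears. The noise may therefore be much stronger than the signal, both in total and along individual directions.

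## 3 Procedure

### 3.1 Principle

We take $4n$ i.i.d. observations and divide them into four parts of size $n$. Let $\bar l=\min(d,\lfloor c_0n\rfloor)$, where $c_0$ is a small absolute constant.

Part 1 gives the spaces $V_1\subset\dots\subset V_{\bar l}$. Part 2 gives the empirical norm $\|v\|_*^2=n^{-1}\sum(v^\top X_i)^2$, which substitutes for $\|\cdot\|_\Sigma^2$ on $V_{\bar l}$. For a function $h$, part 3 gives the mean gradient $\bar g=n^{-1}\sum\nabla h(X_i)$, and part 4 gives
$$\widehat\gamma_l(h)=\arg\min_{\gamma\in V_l}\sum_i\big(h(X_i)-\bar g^\top X_i-\gamma^\top X_i\big)^2. \tag{4}$$
For $l=d$ this is the original NGCA vector, apart from the sample splitting.

### 3.2 Choice of the number of components

Let $\mathcal H$ be a family of $L$ continuously differentiable functions satisfying
$$\sup_x\max\big(|h(x)|,\|\nabla h(x)\|_\Sigma\big)\le B. \tag{5}$$
In whitened coordinates, this is the boundedness assumption of Blanchard et al. [2006]. The family may depend on parts 1 and 2.

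For $h\in\mathcal H$, let $\hat l$ be the smallest $l\ge1$ such that
$$\|\widehat\gamma_l(h)-\widehat\gamma_{l'}(h)\|_*\le C_0B\sqrt{\frac{l'+\log L}{n}}\qquad\text{for all }l\le l'\le\bar l, \tag{6}$$
where $C_0$ is a large absolute constant. We set $\widehat\gamma(h)=\widehat\gamma_{\hat l}(h)$.

### 3.3 Finding informative functions

To recover all of $\mathcal I$, every direction of the signal must be detectable. We quantify this by a number $\kappa\ge1$ such that
$$\sup_{\|\omega\|\le\kappa}\Big|a^\top\mathbb E\big[(S-i\omega)e^{i\omega^\top S}\big]\Big|\ge\frac1\kappa\qquad\text{for all unit }a\in\mathbb R^m. \tag{7}$$

Such a $\kappa$ exists whenever $m$ is minimal in (2). To see this, suppose the expression vanishes for some $a$ and all $\omega$. Then the characteristic function $\chi$ of $S$ solves $a^\top\nabla\chi=-(a^\top\omega)\chi$. Hence $a^\top S$ is standard normal and independent of the orthogonal part of $S$, which contradicts minimality. Compactness of the unit sphere now gives (7).

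For $q\le\bar l$, take the cubic grid of step $(12\kappa^2\sqrt q)^{-1}$ in a $\|\cdot\|_*$-orthonormal basis of $V_q$. Let $\mathcal H_q$ consist of $\cos(\omega^\top x)$ and $\sin(\omega^\top x)$ for the grid points with $\|\omega\|_*\le2\kappa$. A volume comparison gives $|\mathcal H_q|\le(C\kappa^3)^q$.

### 3.4 Full procedure

> **Input:** $4n$ data points, the dimension $m$, the constant $\kappa$.
>
> **Preprocessing.** Compute $V_1,\dots,V_{\bar l}$ and $\|\cdot\|_*$.
>
> **Main loop.** For $q=1,\dots,\bar l$:
> 1. Compute $\widehat\gamma(h)$ for all $h\in\mathcal H_q$ by (4) and (6), with $B=3\kappa$ and $L=|\mathcal H_q|$.
> 2. Select $m$ of these vectors in turn, each at maximal $\|\cdot\|_*$-distance from the span of the previous ones.
> 3. Stop if all $m$ distances are at least $1/(8\kappa)$.
>
> **Output:** the span $\widehat{\mathcal I}$ of the selected vectors. If a step is undefined or the loop never stops, output any $m$-dimensional space.

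### 3.5 Theoretical bounds on the estimation error

**Uniform control of the vectors.** Our first theorem is the counterpart of the main theorem of Blanchard et al. [2006].

**Theorem 3.1** *There are absolute constants $c,C>0$ such that the following holds. Assume (2) and (5), and let $\delta\in(0,1)$ satisfy $d_n+\log(L/\delta)\le cn$. Then with probability at least $1-\delta-3\pi_n(1/10)$, simultaneously for all $h\in\mathcal H$,*
$$\mathrm{dist}_\Sigma\big(\widehat\gamma(h),\mathcal I\big)\le CB\sqrt{\frac{d_n+\log(L/\delta)}{n}}.$$

**Comments.**

1. If $\|\Sigma^{-1}\|\le K^2$, the Euclidean distance to $\mathcal I$ is at most $K$ times this bound. Since $d_n\le d$, the original rate follows without the factor $\log n$.
2. Exponential moments are not needed, nor is a Lipschitz condition on $yh(y)-\nabla h(y)$.
3. The vectors are computed in time polynomial in $n$, $d$ and $L$, without knowledge of $d_n$ or $m$.

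**Recovery of the subspace.**

**Theorem 3.2** *Assume (2) and (7). There are $c,C>0$ depending only on $(m,\kappa)$ such that, if $d_n+\log(1/\delta)\le cn$, then with probability at least $1-\delta-3\pi_n(c)$,*
$$\mathcal E(\widehat{\mathcal I},\mathcal I)\le C\,\frac{d_n+\log(1/\delta)}{n},$$
*and the loop stops at some $q\le k_0:=\min\{k:D_k\le cn\}$. If also $\mathbb E\|S\|^4\le\kappa$, then for all $n$ and $d$,*
$$\mathbb E\,\mathcal E(\widehat{\mathcal I},\mathcal I)\le C\,\frac{d_n}{n}.$$

On the stated event, the running time is $e^{Ck_0}$ times a polynomial in $n$ and $d$. The number $k_0$ counts only the components needed for a fixed, coarse accuracy. It can remain bounded while $d_n$ grows.

**Lower bound.** For a law $P$ of the form (2), let $\mathcal N(P)$ be the set of laws $P'$ of that form with the same signal law, the same eigenvalues, and
$$F_{P'}(t)\le3F_P(2t)\qquad\text{for all }t>0.$$
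These are the laws whose signal is, up to constants, no more concentrated on weak directions than that of $P$.

**Theorem 3.3** *Let $P$ satisfy (2). Suppose that $S$ has a density $f$ whose square root is weakly differentiable, with*
$$\int(1+\|s\|^2)\,\|\nabla\sqrt f(s)\|^2\,ds\le\kappa. \tag{8}$$
*There is $c>0$ depending only on $(m,\kappa)$ such that every estimator $\widetilde{\mathcal I}$ based on $4n$ observations satisfies*
$$\sup_{P'\in\mathcal N(P)}\mathbb E_{P'}\,\mathcal E(\widetilde{\mathcal I},\mathcal I_{P'})\ge\frac{c\,d_n(P)-1}{n}.$$

**Comments.**

1. The estimator may be designed with full knowledge of $P$. Under the assumptions of both theorems, our risk at $P$ is therefore at most a constant times the minimax risk over $\mathcal N(P)$, plus $O(1/n)$.
2. Suppose that $\lambda_{Aj}\le\lambda_j/2$ for some integer $A$ and all $j$, as for polynomial or exponential decay. Then the upper bound also holds uniformly over $\mathcal N(P)$. Indeed, $D_k=k+n\sum_jw_j\varphi_k(\lambda_j)$ with $\varphi_k$ nonincreasing. For $k'=\min(d,A(k+1)-1)$ we have $\varphi_{k'}(\lambda/2)\le4\varphi_k(\lambda)$. Integrating the constraint on $F_{P'}$ gives $\sum_jw'_j\varphi_{k'}(\lambda_j)\le12\sum_jw_j\varphi_k(\lambda_j)$, so that $d_n(P')\le C_A\,d_n(P)$.
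3. If $\Sigma$ is known, one can take for $V_k$ its exact eigenspaces. The proofs of Theorems 3.1 and 3.2 then apply with $k+n\sum_{j>k}w_j$ in place of $D_k$. Section 4 shows that the difference can decide whether consistent estimation is possible.

## 4 Examples

In this section the signal satisfies (7) and (8) and has four moments.

**Flat spectrum.** If $\lambda_1\le2\lambda_d$, then $d_n=\min(d,mn)$. This gives the usual rate $\min(1,d/n)$.

**Signal above a fixed variance level.** Suppose that $w_j=0$ whenever $\lambda_j<1$. Taking $k=\#\{j:\lambda_j\ge1/2\}$ gives
$$d_n\le\max(4,m)\sum_j\min(1,\lambda_j^2).$$
The rate is then parametric for every square-summable spectrum. In the example of Section 2.1, $D_{10}\le12$.

**Polynomial decay.** Let $\lambda_j\asymp j^{-a}$ and $w_j\asymp j^{-2s-1}$ with $a,s>0$, and let $d\ge n$. For $1\le k\le d/2$, the first two terms of $D_k$ are of order $k+nk^{-2s}$.

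If $a>1/2$, then $n\tau_k^2\asymp k^{1-2a}$ and the third term is $O(k)$. If $a<1/2$, then $n\tau_k^2\asymp d^{1-2a}$. Summing over $j$ and minimizing over $k$ gives
$$\frac{d_n}{n}\asymp\begin{cases}n^{-2s/(2s+1)},&a>1/2,\\[4pt] n^{-2s/(2s+1)}+\min\big(1,\,d^{1-2a}/n\big)^{\min(1,s/a)},&a<1/2,\ s\ne a.\end{cases}$$
By Comment 2 above, these are the minimax rates over $\mathcal N(P)$.

For $a>1/2$, the rate does not depend on $d$. It is attained in polynomial time, because $k_0$ is bounded. This includes the range $1/2<a\le1$, in which $\operatorname{tr}\Sigma$ diverges with $d$.

For $a\le1/2$, the sum $\sum_j\lambda_j^2$ diverges. Hence $d_n\asymp n$ once $d$ is large enough relative to $n$, and no estimator is uniformly consistent. With known covariance, the rate $n^{-2s/(2s+1)}$ would remain attainable.

## 5 Conclusion

The accuracy of NGCA is governed by the effective dimension (3). A single procedure attains the corresponding rate in any ambient dimension and for any unknown covariance, and for regular signals this rate is locally minimax.

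Some limits remain. The constants are not explicit, so the threshold in (6) would have to be calibrated in practice. The search for informative functions is exponential in $k_0$. The lower bound does not cover signals that violate (8).

## A Proofs of the theorems

We work in the eigenbasis of $\Sigma$. Bold letters denote data matrices with $n$ rows, divided by $\sqrt n$.

Let $\mathcal A$ be the event that $\|\mathbf S^\top\mathbf S-I\|\le\varepsilon$ in each of the parts 1, 2 and 4 that a given statement uses. We take $\varepsilon=1/10$, except in A.3 where it is smaller. A claim holds *with confidence $x$* if it holds on $\mathcal A$ outside an event of probability $Ce^{-x}$.

Constants may change from line to line. They are absolute, except in A.3, A.4 and Lemma B.3, where they may depend on $(m,\kappa)$. The Gaussian bounds (G1) and (G2) and the auxiliary lemmas are in Appendix B.

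### A.1 Proof of Proposition 2.1

The case $k=d$ is trivial, so let $k<d$. Write $\tau=\tau_k$. Let $a$ be a small absolute constant, fixed below, and put $t=\max(2\lambda_{k+1},\tau/a^2)$. The constant $c$ is chosen after $a$.

Split the coordinates into three blocks:
$$I_1=\{j:\lambda_j>t\},\qquad I_2=\{j:at<\lambda_j\le t\},\qquad I_3=\{j:\lambda_j\le at\}.$$
Subscripts on matrices and vectors denote restriction to a block, and the subscript $0$ stands for $I_2\cup I_3$. The definitions give
$$|I_1|\le k,\qquad |I_1|+|I_2|\le k+a^2n,\qquad \frac{\|\Sigma_0\|_F}{\sqrt n}\le\tau+t\sqrt{\frac kn},\qquad \frac{\|\Sigma_3\|_F}{\sqrt n}\le2at .$$

Put $b=\|U_0\|$. An eigenvalue in $(2\lambda_{k+1},t]$ satisfies $\tau^2/\lambda_j^2\ge a^4$. Therefore
$$b^2+\tau^2\|\Sigma_1^{-1}U_1\|^2\le\sum_{\lambda_j\le t}w_j+\sum_{\lambda_j>t}w_j\frac{\tau^2}{\lambda_j^2}\le\frac{D_k}{a^4n}. \tag{9}$$
In particular $b<1$, so $I_1$ is not empty. If $a$ and $c$ are small, Lemma B.1 shows that with confidence $x$ the squared singular values of $[\mathbf Y_1,\mathbf Y_2]$ lie in $[0.85,1.15]$.

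*Step 1: the weak coordinates.* Define
$$s=\frac{\operatorname{tr}\Sigma_3}{n},\qquad E=\mathbf Y_3\Sigma_3\mathbf Y_3^\top-sI_n,\qquad \nu=\tau+t\sqrt{\frac{k+x}n}+tb .$$
We claim that with confidence $x$, and with $C$ independent of $a$,
$$\|E\|\le Cat,\qquad\|\Sigma_0\mathbf Y_0^\top\|\le Ct,\qquad\|E\mathbf Y_1\|+\|\Sigma_0\mathbf Y_0^\top\mathbf Y_1\|\le C\nu. \tag{10}$$

Let $E'=\mathbf Z_3\Sigma_3\mathbf Z_3^\top-sI_n$. By (G2) and (G1), $\|E'\|\le Cat$ and $\|\mathbf Z_0\Sigma_0\|\le Ct$.

Write $\mathbf Y=\mathbf Z+\mathbf DU^\top$ with $\mathbf D=\mathbf S-\mathbf ZU$. By (G1), $\|\mathbf ZA\|\le C\|A\|$ for any fixed matrix $A$ of rank at most $n$. This gives
$$\|\mathbf D\|\le C,\qquad \|\mathbf Z_3\Sigma_3U_3\|\le Catb,\qquad \|\mathbf Z_0U_0\|\le Cb.$$
Expanding the products, we obtain
$$\|E-E'\|\le Catb,\qquad\|(\mathbf Y_0-\mathbf Z_0)\Sigma_0\|\le Ctb.$$
The first two bounds in (10) follow.

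For the third bound, put $\mathbf Y_1'=\mathbf Y_1+\mathbf Z_0U_0U_1^\top$. This matrix is within $Cb$ of $\mathbf Y_1$. It is a function of $(\mathbf S,\mathbf Z_1)$, and hence is independent of $\mathbf Z_0$.

Condition on $(\mathbf S,\mathbf Z_1)$. Choose an orthogonal matrix $[Q,Q_\perp]$ such that $Q$ has $k$ columns and its range contains that of $\mathbf Y_1'$. Then $Q^\top\mathbf Z_0$ and $Q_\perp^\top\mathbf Z_0$ are independent Gaussian matrices. By (G1) and (G2) with $k$ rows,
$$\|\Sigma_0\mathbf Z_0^\top Q\|\le C\nu,\qquad\|Q^\top E'Q\|\le C\nu.$$
Moreover $Q_\perp^\top E'Q=(Q_\perp^\top\mathbf Z_3)(\Sigma_3\mathbf Z_3^\top Q)$. By (G1), applied conditionally on the second factor, its norm is at most $C\nu$.

Thus $\|E'\mathbf Y_1'\|+\|\Sigma_0\mathbf Z_0^\top\mathbf Y_1'\|\le C\nu$. Returning to $E$, $\mathbf Y_0$ and $\mathbf Y_1$ costs at most $Ctb\le C\nu$. This proves (10). We now fix $a$ so that $\|E\|\le t/20$.

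*Step 2: the Gram matrix.* Consider
$$G=\mathbf Y\Sigma\mathbf Y^\top-sI_n=\mathbf Y_1\Sigma_1\mathbf Y_1^\top+\mathbf Y_2\Sigma_2\mathbf Y_2^\top+E.$$
Its eigenvectors are the left singular vectors of $\mathbf X$. Let $\widehat P$ be the projector on the $k$ leading ones, and let $R=I-\widehat P$.

The sum of the first two terms is positive semidefinite. Its $(k+1)$-th eigenvalue is at most $1.15\lambda_{k+1}\le0.575\,t$. By Weyl's inequality, $\|RG\|\le0.625\,t$.

Put $\Xi=R\mathbf Y_1$ and $M=\mathbf Y_1^\top\mathbf Y_1$. Since $R$ commutes with $G$,
$$\Xi\Sigma_1M=(RG)\,\Xi-R\big(\mathbf Y_2\Sigma_2\mathbf Y_2^\top+E\big)\mathbf Y_1 .$$
We have $t\|\Xi\|\le\|\Xi\Sigma_1\|$. Together with (10), this gives $0.85\|\Xi\Sigma_1\|\le0.625\|\Xi\Sigma_1\|+C\nu$. Hence
$$t\|\Xi\|\le\|\Xi\Sigma_1\|\le C\nu. \tag{11}$$

*Step 3: the approximating vector.* For a unit vector $u\in\mathcal J$, let
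$$\alpha=M^{-1}\Sigma_1^{-1}u_1,\qquad v=\Sigma\mathbf Y^\top\widehat P\,\mathbf Y_1\alpha.$$
Since $\Sigma\mathbf Y^\top=\Sigma^{1/2}\mathbf X^\top$, we have $v\in\Sigma^{1/2}V_k$. Its two blocks are
$$v_1=u_1-(\Xi\Sigma_1)^\top\mathbf Y_1\alpha,\qquad v_0=\Sigma_0\mathbf Y_0^\top\mathbf Y_1\alpha-\Sigma_0\mathbf Y_0^\top\Xi\alpha.$$
By (10) and (11), $\|u-v\|\le b+C\nu\|\alpha\|$. Also $\|\alpha\|\le C\|\Sigma_1^{-1}U_1\|\le C/t$. Therefore
$$\|u-v\|\le C\Big(b+\tau\|\Sigma_1^{-1}U_1\|+\sqrt{(k+x)/n}\Big),$$
and (9) completes the proof. ∎

### A.2 Proof of Theorem 3.1

Put $x=\log(C'/\delta)$ for a large absolute constant $C'$, and let $l_*=\min(d,\lceil d_n+x\rceil)$. For small $c$ we have $l_*\le\bar l$.

A minimizer $k$ in (3) satisfies $k\le l_*$. By Proposition 2.1, with confidence $x$, all unit vectors of $\mathcal J$ are within $C\sqrt{(d_n+x)/n}$ of $\Sigma^{1/2}V_l$ for every $l\ge l_*$. Lemma B.1, applied to part 2, gives with confidence $x$
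$$0.85\|v\|_\Sigma^2\le\|v\|_*^2\le1.15\|v\|_\Sigma^2\qquad(v\in V_{\bar l}). \tag{12}$$

Condition on parts 1 and 2. For each $h\in\mathcal H$ and each $l\in[l_*,\bar l]$, apply Lemma B.2 with confidence $x+l+\log L$. This is allowed when $c_0$ and $c$ are small. The failure probabilities sum to at most $Ce^{-x}$. Since $m\le d_n$, we obtain
$$\|\Sigma^{1/2}\widehat\gamma_l(h)-\beta^\circ(h)\|\le CB\sqrt{\frac{l+d_n+x+\log L}{n}}, \tag{13}$$
where $\beta^\circ(h)\in\mathcal J$ does not depend on $l$.

If $l_*<d$, then $d_n+x\le l$ in (13). By (12), $l_*$ then satisfies (6), provided $C_0$ is large enough. If $l_*=d$, it satisfies (6) trivially. In both cases $\hat l\le l_*$.

We may therefore use (6) with $l=\hat l$ and $l'=l_*$. Together with (12) and (13), this yields
$$\|\Sigma^{1/2}\widehat\gamma(h)-\beta^\circ(h)\|\le CB\sqrt{\frac{d_n+\log(L/\delta)}{n}}. \tag{14}$$
The total failure probability on $\mathcal A$ is at most $Ce^{-x}\le\delta$. ∎

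### A.3 Proof of Theorem 3.2

Take $\varepsilon=c$ in the definition of $\mathcal A$, and put $\rho^2=(d_n+\log(1/\delta))/n\le c$. Since $d_n\le cn$, we have $k_0\le d_n$.

Under (12), each family $\mathcal H_q$ satisfies (5) with $B=3\kappa$. Apply the argument of A.2 to $\mathcal H_q$ for each $q\le k_0$, with $\delta2^{-q-1}$ in place of $\delta$. Write $\widehat\beta(h)=\Sigma^{1/2}\widehat\gamma(h)$ and $\beta(h)=\Sigma^{1/2}\gamma(h)$. Then (14), together with Lemma B.2 at $l=l_*$, gives for all these functions
$$\mathrm{dist}(\widehat\beta(h),\mathcal J)\le C\rho,\qquad\|\widehat\beta(h)\|\le C,\qquad\|\widehat\beta(h)-\beta(h)\|\le C(c+\sqrt\rho)\le\frac1{12\kappa}. \tag{15}$$
By Proposition 2.1, outside a further event of probability $\delta/2$, the unit vectors of $\mathcal J$ are within $C\sqrt c$ of $\Sigma^{1/2}V_{k_0}$.

*The loop stops by step $k_0$.* Fix a unit vector $u\in\mathcal J$ and let
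$$\zeta(\omega)=u^\top\mathbb E\big[(Y-i\omega)e^{i\omega^\top Y}\big].$$
By (7), there is $\omega_0\in\mathcal J$ with $\|\omega_0\|\le\kappa$ and $|\zeta(\omega_0)|\ge1/\kappa$. Since $\mathbb E[YY^\top]=I$, the Cauchy–Schwarz inequality gives
$$|\zeta(\omega)-\zeta(\omega_0)|\le(2+\kappa)\|\omega-\omega_0\|.$$

Project $\omega_0$ on $\Sigma^{1/2}V_{k_0}$ and round to the whitened grid. For small $c$, the resulting point $\omega$ is within $1/(6\kappa^2)$ of $\omega_0$, so $|\zeta(\omega)|\ge1/(2\kappa)$. Taking the real or imaginary part, we find $h\in\mathcal H_{k_0}$ with $|u^\top\beta(h)|\ge1/(3\kappa)$. By (15), $|u^\top\widehat\beta(h)|\ge1/(4\kappa)$.

As long as fewer than $m$ vectors have been selected, we can choose $u\in\mathcal J$ orthogonal to their whitened versions. By (12), the next selected distance is then at least $1/(8\kappa)$. So the loop stops at some $q\le k_0$.

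*The output is accurate.* At the stopping step, the $m$ whitened vectors have norms at most $C$ and successive distances at least $1/(16\kappa)$. The product of these distances is the product of the singular values of the matrix they form. Its smallest singular value is therefore at least $1/C$. By (15), every unit vector in their span is within $C\rho$ of $\mathcal J$. Hence $\mathcal E\le C\rho^2$.

*The expected error.* If $d_n>cn/2$, use $\mathcal E\le1$. Otherwise integrate the tail bound over $0\le\log(1/\delta)\le cn/2$, which is possible because the procedure does not depend on $\delta$. This gives
$$\mathbb E\,\mathcal E\le Cd_n/n+e^{-cn/2}+3\pi_n(c).$$
With $\mathbb E\|S\|^4\le\kappa$, the last two terms are at most $C/n$. ∎

### A.4 Proof of Theorem 3.3

Let $\mathcal R$ be the maximal risk of $\widetilde{\mathcal I}$ over $\mathcal N(P)$. Let $k$ be the smallest integer with $nF(2\lambda_{k+1})\le k$, so that $1\le k\le\min(d,mn)$. Write $\tau=\tau_k$, and let $n\mathcal W$ be the third term of $D_k$. Then $d_n\le2k+n\mathcal W$. It suffices to prove
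$$k\le m+Cn\mathcal R\qquad\text{and}\qquad\mathcal W\le C(\mathcal R+k/n). \tag{16}$$

*Step 1: moving the subspace at fixed covariance.* Assume $q:=k-m\ge1$. Choose orthonormal vectors $\xi_1,\dots,\xi_q$ in $\mathrm{span}(e_1,\dots,e_k)\cap\mathcal J^\perp$, and let $u$ be the first column of $U$.

Put $r^2=c_1q/n$, where $c_1\le1/(4m)$ is a small constant, so that $r\le1/2$. For $\sigma\in\{\pm1\}^q$, let
$$\xi_\sigma=q^{-1/2}\sum_i\sigma_i\xi_i,\qquad O_\sigma=\exp\big(r(\xi_\sigma u^\top-u\xi_\sigma^\top)\big).$$
Let $P_\sigma$ be the law of $\Sigma^{1/2}O_\sigma Y$. It has covariance $\Sigma$. Its matrix $U$ is obtained by replacing $u$ with $u\cos r+\xi_\sigma\sin r$.

We check that $P_\sigma\in\mathcal N(P)$. For $t<\lambda_k$, we have $F_{P_\sigma}(t)\le F(t)$. For $t\ge\lambda_k$, minimality of $k$ gives $2r^2\le(k-1)/n<F(2\lambda_k)$. Hence $F_{P_\sigma}(t)\le2F(t)+2r^2\le3F(2t)$.

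If $\sigma$ and $\sigma'$ differ in one coordinate, then $\|O_\sigma-O_{\sigma'}\|_F\le Cr/\sqrt q$. So $O_\sigma^\top O_{\sigma'}=e^\Lambda$ with $\|\Lambda\|_F\le Cr/\sqrt q$. By Lemma B.3, the two laws of the sample are within total variation $1/2$ when $c_1$ is small. Assouad's lemma [Tsybakov, 2009, Theorem 2.12] then shows that every estimator of $\sigma$ has worst-case expected Hamming error at least $q/4$.

The whitened target projectors satisfy, for all $\sigma,\sigma'$,
$$\|\Pi_\sigma-\Pi_{\sigma'}\|_F\ge\|(\Pi_\sigma-\Pi_{\sigma'})u\|=\sin r\cos r\,\|\xi_\sigma-\xi_{\sigma'}\|.$$
Rounding $\widetilde{\mathcal I}$ to the nearest of these targets gives $\mathcal R\ge r^2/C$. This is the first bound in (16).

*Step 2: rotating the whole distribution.* Assume $\mathcal W>0$. For every orthogonal $O$, the law of $OX$ belongs to $\mathcal N(P)$. Draw $O$ from the Haar measure, independently of the data, and set
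$$\widehat V=O^\top\widetilde{\mathcal I}(OX_1,\dots,OX_{4n}),\qquad\Pi=\Pi_{\Sigma^{1/2}\widehat V},\qquad\Delta=\|\Pi-\Pi_{\mathcal J}\|_F.$$
Then $\mathbb E\Delta^2\le2m\mathcal R$.

Let $\Omega$ be antisymmetric and put $\Lambda=\Sigma^{1/2}\Omega\Sigma^{-1/2}$. By invariance of the Haar measure, replacing each $X_i$ by $e^{\theta\Omega}X_i$ changes the law of $\widehat V$ into that of $e^{\theta\Omega}\widehat V$. The first operation multiplies the whitened data by $e^{-\theta\Lambda^\top}$. The second moves $\Pi$ with velocity
$$\dot\Pi=(I-\Pi)\Lambda\Pi+\Pi\Lambda^\top(I-\Pi)$$
at $\theta=0$. Differentiate the expectation of a smooth function $\Phi$ of $\Pi$ in these two ways. Lemma B.3 gives
$$|\mathbb E\dot\Phi|\le C\sqrt n\,\|\Lambda\|_F\,(\mathbb E\Phi^2)^{1/2}. \tag{17}$$

Now choose a column $u$ of $U$ such that
$$\mu^2:=\sum_{\lambda_j>2\lambda_{k+1}}u_j^2\min(1,\tau^2/\lambda_j^2)\ge\mathcal W/m.$$
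Let $y_j=u_j\min(1,\tau^2/\lambda_j^2)$ when $\lambda_j>2\lambda_{k+1}$, and $y_j=0$ otherwise. Then
$$y^\top u=\mu^2,\qquad\|y\|\le\mu,\qquad\|\Sigma y\|\le\tau\mu.$$

For each $l>k$, take
$$\Omega_l=\sqrt{\lambda_l}\,\big(e_ly^\top\Sigma^{1/2}-\Sigma^{1/2}ye_l^\top\big),\qquad\text{so that}\qquad\Lambda_l=\lambda_le_ly^\top-\Sigma ye_l^\top.$$
Since $\lambda_l\|y\|\le\|\Sigma y\|$, we have $\|\Lambda_l\|_F\le2\tau\mu$.

Put $z=(I-\Pi)u$, so that $\|z\|\le\min(1,\Delta)$. Let $\Phi_l=-e_l^\top z$, and let $\dot\Phi_l$ be its derivative along $\Omega_l$. Write $\Theta=\sum_{l>k}\lambda_l^2=n\tau^2$. By (17) and Cauchy–Schwarz,
$$\sum_{l>k}\lambda_l\,\mathbb E\dot\Phi_l\le C\sqrt n\,\tau\mu\sqrt\Theta\,(\mathbb E\|z\|^2)^{1/2}\le C\Theta\mu\,(\mathbb E\Delta^2)^{1/2}. \tag{18}$$

On the other hand, $e_l^\top\Sigma y=0$, so
$$\dot\Phi_l=\lambda_l(1-\Pi_{ll})\,y^\top\Pi u+(e_l^\top\Pi\Sigma y)(e_l^\top\Pi u)+\lambda_l(e_l^\top\Pi y)(e_l^\top z)-\Pi_{ll}\,(\Sigma y)^\top z.$$
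Let $\eta^2=\sum_{l>k}\Pi_{ll}$. Then $\eta\le\sqrt m$. Since $\sum_{l>k}w_l\le k/n$, also $\eta\le\Delta+\sqrt{k/n}$.

Multiply the formula for $\dot\Phi_l$ by $\lambda_l$ and sum over $l>k$, using $\lambda_l\le\sqrt\Theta$ and $\tau\le\sqrt\Theta$. As $y^\top\Pi u=\mu^2-y^\top z$, the first term contributes at least $\Theta\mu^2-\Theta\mu(\Delta+\eta^2)$. The other three contribute at most $\Theta\mu\eta$, $\Theta\mu\Delta$ and $\Theta\mu\eta^2$ in absolute value. Thus
$$\sum_{l>k}\lambda_l\dot\Phi_l\ge\Theta\mu^2-C\Theta\mu\big(\Delta+\sqrt{k/n}\big).$$
Comparing with (18) gives $\mu^2\le C(\mathbb E\Delta^2+k/n)$. This is the second bound in (16). ∎

## B Additional proofs and results

Let $\mathsf Z$ be a standard Gaussian matrix with $N$ rows, let $A$ be a fixed matrix, and let $x\ge1$. Each of the following holds with probability at least $1-2e^{-x}$, the second for symmetric $A$:
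$$\|\mathsf ZA\|\le C\big(\|A\|_F+\sqrt{N+x}\,\|A\|\big), \tag{G1}$$
$$\|\mathsf ZA\mathsf Z^\top-(\operatorname{tr}A)I_N\|\le C\big(\sqrt{N+x}\,\|A\|_F+(N+x)\|A\|\big). \tag{G2}$$
Bound (G2) is the Hanson–Wright inequality combined with a $1/4$-net of the unit sphere of $\mathbb R^N$ [Vershynin, 2018, Chapters 4 and 6]. Bound (G1) follows by applying (G2) to $AA^\top$.

We also use a consequence of the bounded difference inequality. The mean of $n$ i.i.d. vectors of norm at most $B$ is within $CB\sqrt{x/n}$ of its expectation, with probability at least $1-e^{-x}$.

For a subspace $H\subset\mathbb R^d$, let $P_H$ denote the projector of $\mathbb R^n$ on $\mathbf YH$.

**Lemma B.1** *Let $H\supset\mathcal J$ be a fixed subspace, let $x\ge1$, and suppose that $\rho^2=(\dim H+x)/n\le c$. Let the columns of $N$ form an orthonormal basis of $H\cap\mathcal J^\perp$, and put $\mathbf G=\mathbf YN$. With confidence $x$,*
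$$\|\mathbf G^\top\mathbf G-I\|\le C\rho,\qquad\|P_{\mathcal J}\mathbf G\|\le C\rho,\qquad0.85\|v\|^2\le\|\mathbf Yv\|^2\le1.15\|v\|^2\quad(v\in H).$$

**Proof.** The matrix $\sqrt n\,\mathbf G$ is standard Gaussian and independent of $\mathbf S=\mathbf YU$. Apply (G2) to its transpose with $A=I_n$, and (G1) with $A=P_{\mathcal J}$. This gives the first two bounds. It follows that the Gram matrix of $[\mathbf S,\mathbf G]$ is within $\varepsilon+C\rho\le0.15$ of the identity. ∎

The next lemma is stated in whitened coordinates. Let $h$ be a fixed $C^1$ function with $|h|\le B$ and $\|\nabla h\|\le B$, and put $\beta=\mathbb E[Yh(Y)-\nabla h(Y)]$. Let $\bar g$ be the mean gradient on part 3. On part 4, let
$$\mathbf r=n^{-1/2}\big(h(Y_i)-\bar g^\top Y_i\big)_{i\le n}.$$
Let $\widehat\beta_V$ minimize $\|\mathbf r-\mathbf Yv\|$ over $v\in V$, and put $\beta^\circ=\widehat\beta_{\mathcal J}$.

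**Lemma B.2** *Let $V$ be a fixed subspace of dimension $l$ such that all unit vectors of $\mathcal J$ are within $\vartheta$ of $V$. Let $x\ge1$ and suppose that $\rho^2=(l+m+x)/n\le c$. With confidence $x$,*
$$\|\beta^\circ\|\le CB,\qquad\|\widehat\beta_V-\beta^\circ\|\le CB(\rho+\vartheta),\qquad\|\beta^\circ-\beta\|\le CB(\varepsilon+m\sqrt\rho).$$

**Proof.** With confidence $x$, $\|\bar g-\mathbb E\nabla h\|\le CB\rho$. Condition on $\bar g$ and apply Lemma B.1 to $H=V+\mathcal J+\mathbb R\bar g$. This gives $\|\mathbf r\|\le CB$, and hence the first bound.

Gaussian integration by parts shows that $\beta\in\mathcal J$. In particular $\mathbb E[N^\top Yh(Y)]=N^\top\mathbb E\nabla h$. Each unit projection of $N^\top Yh(Y)$ is bounded by $B$ times the modulus of a standard normal variable. The sub-Gaussian Hoeffding inequality and a net in dimension at most $l+1$ therefore give
$$\Big\|\frac1n\sum_iN^\top Y_ih(Y_i)-N^\top\mathbb E\nabla h\Big\|\le CB\rho.$$
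By Lemma B.1, $\|\mathbf G^\top\mathbf Y\bar g-N^\top\bar g\|\le CB\rho$. Hence $\|\mathbf G^\top\mathbf r\|\le CB\rho$, and also $\|\mathbf G^\top(I-P_{\mathcal J})\mathbf r\|\le CB\rho$.

The matrix $P_H-P_{\mathcal J}$ projects on the range of $(I-P_{\mathcal J})\mathbf G$, whose singular values are at least $1/2$. So $\|(P_H-P_{\mathcal J})\mathbf r\|\le CB\rho$. Since $V\subset H$,
$$\mathbf Y(\widehat\beta_V-\beta^\circ)=P_V(P_H-P_{\mathcal J})\mathbf r-(I-P_V)\mathbf Y\beta^\circ.$$
The last term has norm at most $\|\mathbf Y(\beta^\circ-\Pi_V\beta^\circ)\|\le CB\vartheta$. This proves the second bound.

For the third bound, note that $U^\top\beta^\circ=(\mathbf S^\top\mathbf S)^{-1}\mathbf S^\top\mathbf r$. By Lemma B.1, this is within $CB(\varepsilon+\rho)$ of
$$\frac1n\sum_iS_ih(Y_i)-U^\top\mathbb E\nabla h.$$
Split $Sh(Y)$ according to whether $\|S\|\le\rho^{-1/2}$. The bounded part has an empirical mean within $CB\sqrt\rho$ of its expectation. The other part has norm at most $B\sqrt\rho\,\|S\|^2$, so its empirical and true means are at most $2mB\sqrt\rho$ on $\mathcal A$. Since $\beta\in\mathcal J$, the third bound follows. ∎

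**Lemma B.3** *Assume (8), and let $\Lambda$ be a $d\times d$ matrix. Let $\mathbb P_\theta$ be the law of $4n$ independent copies of $e^{\theta\Lambda}Y$. The total variation distance between $\mathbb P_1$ and $\mathbb P_0$ is at most $C\sqrt n\,\|\Lambda\|_F$. For every bounded, possibly randomized statistic $\Phi$,*
$$\Big|\frac{d}{d\theta}\mathbb E_\theta\Phi\Big|_{\theta=0}\le C\sqrt n\,\|\Lambda\|_F\,(\mathbb E_0\Phi^2)^{1/2}.$$

**Proof.** Let $\psi$ be the square root of the density of $Y$. For $e^{\theta\Lambda}Y$, the corresponding function is $e^{-\theta\operatorname{tr}\Lambda/2}\psi(e^{-\theta\Lambda}y)$. This is the orbit of $\psi$ under a unitary group on $L^2$, with derivative
$$\dot\psi=-(\Lambda y)^\top\nabla\psi-\tfrac12(\operatorname{tr}\Lambda)\psi$$
at $\theta=0$, provided this function is in $L^2$.

Use coordinates $y=(s,z)$ on $\mathcal J\oplus\mathcal J^\perp$. Then $\psi=\sqrt{f(s)\phi(z)}$, where $\phi$ is the standard normal density, and
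$$\dot\psi=-(\Lambda_{ss}s+\Lambda_{sz}z)^\top\nabla\sqrt f\,\sqrt\phi+\tfrac12\big(z^\top\Lambda_{zs}s+z^\top\Lambda_{zz}z-\operatorname{tr}\Lambda_{zz}-\operatorname{tr}\Lambda_{ss}\big)\psi.$$
By (8), the first term has $L^2$ norm at most $2\sqrt\kappa\,\|\Lambda\|$. For the second term, we use
$$\mathbb E(z^\top\Lambda_{zs}s)^2=\|\Lambda_{zs}\|_F^2,\qquad\operatorname{Var}(z^\top\Lambda_{zz}z)\le2\|\Lambda_{zz}\|_F^2,\qquad|\operatorname{tr}\Lambda_{ss}|\le\sqrt m\,\|\Lambda\|_F.$$
Hence $\|\dot\psi\|_{L^2}\le C\|\Lambda\|_F$.

Since $\dot\psi\perp\psi$, the root density $\Psi_\theta$ of the sample has constant $L^2$ speed $\sqrt{4n}\,\|\dot\psi\|_{L^2}$. The total variation distance is at most $\|\Psi_1-\Psi_0\|_{L^2}$, which gives the first claim. The derivative of $\mathbb E_\theta\Phi$ at zero is $2\int\Phi\,\Psi_0\dot\Psi_0$, and the Cauchy–Schwarz inequality gives the second. ∎
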